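# A Short Proof of the Convergence Rate of Stochastic Zeroth-Order Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order stochastic gradient descent (`ZO_SGD`) replaces the gradient by a finite difference along a Gaussian direction. Ajalloeian (2019, Theorem 7) gave an $\mathcal O(d/T)$ bound for this method in dimension $d$, with decreasing step sizes and weighted averaging. The objective is a strongly convex average of smooth functions with uniformly bounded gradient variance, and the error is measured in its Gaussian smoothing $f_\mu$.

We give a short, self-contained proof that never differentiates $f_\mu$. One gradient step of the original function, evaluated in $f_\mu$, replaces the usual estimates on smoothed gradients. The proof improves all three coefficients of the bound and holds for every smoothing parameter $\mu>0$. The printed theorem needs one correction: the error must be measured from $\min f_\mu$, as in its original proof, and not from $\min f$. We also prove the version with $\min f$, which requires an additive smoothing term.

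**Keywords:** zeroth-order optimisation, Stochastic Gradient Descent, Gaussian smoothing, strong convexity

## Introduction

When only function values are available, a gradient can be estimated by comparing the function at two nearby points. With a Gaussian perturbation, this estimate is unbiased for the gradient of a smoothed objective $f_\mu$ (Nesterov and Spokoiny (2017)). It is therefore natural to analyse the method as SGD on $f_\mu$, as is done in Ajalloeian (2019), which we call *the thesis*. Most of the work then lies in transferring the hypotheses to the smoothed functions and in bounding the oracle by their gradients.

We show that this transfer can be skipped. The oracle is bounded by the gradient of the original function $f$, and a one-line inequality bounds that gradient by the suboptimality in $f_\mu$. The error in this inequality is multiplied by the *square* of the step size, so it acts like additional variance and leaves no error floor. Apart from the hypotheses, the proof uses only Gaussian integration by parts, Jensen's inequality and a standard telescoping sum.

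Chapter 1 fixes the setting. Chapter 2 reviews earlier work, gives the complete proof in Sections 2.2 and 2.3, and compares it with the existing arguments in Section 2.4. Appendix A restates the bound in terms of the minimiser of $f$.

# Chapter 1. The Optimisation Problem

## 1.1 Finite sum minimisation

Given differentiable functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, we want to minimise

$$f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1.1}$$

Throughout, $i$ is uniform on $\{1,\dots,n\}$ and $u\sim\mathcal N(0,I_d)$ is independent of $i$.

## 1.2 Notations and definitions

**Definition 1.** *(Smoothness) A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. Integration along a segment then gives, for all $x,v$,*

$$|h(x+v)-h(x)-\langle\nabla h(x),v\rangle|\le\frac L2\|v\|^2. \tag{1.2}$$

**Definition 2.** *(Strong convexity) The function $f$ is $\alpha$-strongly convex, with $\alpha>0$, if for all $x,y$*

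$$\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)+\frac\alpha2\|x-y\|^2. \tag{1.3}$$

We work under the hypotheses of the thesis.

**Assumption 1.** *Each $f_i$ is $L$-smooth, $f$ is $\alpha$-strongly convex, and $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

The components need not be convex. Their average $f$ is $L$-smooth, and the variance bound is equivalent to

$$\mathbb E_i\|\nabla f_i(x)\|^2\le\sigma^2+\|\nabla f(x)\|^2. \tag{1.4}$$

**Notation 1.** *We write $\kappa=L/\alpha\ge1$, $x^*$ for the minimiser of $f$, and $f^*=f(x^*)$.*

# Chapter 2. Analysis of the Zeroth-order Algorithm

## 2.1 Related work

Nesterov and Spokoiny (2017) developed the theory of the Gaussian oracle. They bound its second moment in two ways, through $\nabla f$ and through $\nabla f_\mu$. They also prove $f\le f_\mu\le f+L\mu^2d/2$ for smooth convex $f$. Ghadimi and Lan (2013) apply the first bound to smooth stochastic problems. In the convex case, both works bound $f-f^*$ up to a residual that depends on $\mu$. The thesis uses the second bound to obtain convergence in $f_\mu$ without a residual.

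The summation argument is due to Lacoste-Julien et al. (2012). Grimmer (2019) and Stich (2019) use it when the second moment of the oracle is at most an affine function of the suboptimality. The shortest earlier route to the rate that we know combines Stich's analysis with the second bound of Nesterov and Spokoiny.

Later results concern different guarantees. Ajalloeian and Stich (2020) treat the oracle as a biased gradient and prove convergence to a neighbourhood. Ye (2026) proves high-probability last-iterate bounds for central differences and normalised steps under sub-Gaussian noise. Guillaume and Chhor (2026) study spherical directions and constant steps, mainly under interpolation.

Our tools are classical. Lemma 1 is the identity of Stein (1981), whose role in zeroth-order methods was emphasised by Balasubramanian and Ghadimi (2022). The Taylor estimate in Lemma 2 follows Nesterov and Spokoiny, with exact Gaussian moments as in Berahas et al. (2022). Inequality (2.7) merges the usual gradient-step bound (Nesterov (2004)) with the comparison between $f$ and $f_\mu$ above. Our contribution is to arrange these tools so that the estimates on smoothed gradients are no longer needed.

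## 2.2 Stochastic zeroth-order oracle

**Definition 3.** *For $\mu>0$, the oracle and the Gaussian smoothing of $f$ are*

$$g_i(x,u)=\frac{f_i(x+\mu u)-f_i(x)}{\mu}\,u,\qquad f_\mu(x)=\mathbb E_u f(x+\mu u). \tag{2.1}$$

*`ZO_SGD` starts from a point $x_1$ with $\mathbb E\|x_1\|^2<\infty$. It draws fresh independent copies $(i_t,u_t)$ of $(i,u)$ and sets*

$$x_{t+1}=x_t-\eta_t\,g_{i_t}(x_t,u_t). \tag{2.2}$$

The function $f_\mu$ is a finite average of translates of $f$ in the sense that its defining integral converges, by (1.2). It is therefore strongly convex, with a unique minimiser $x_\mu^*$. Jensen's inequality gives $f\le f_\mu$. We write

$$f_\mu^*=f_\mu(x_\mu^*),\qquad \Delta(x)=f_\mu(x)-f_\mu^*\ge0 .$$

### 2.2.1 Gaussian identities

**Lemma 1.** *If $h$ is continuously differentiable and $h,\nabla h$ grow at most polynomially, then*

$$\mathbb E[h(u)\,u]=\mathbb E\nabla h(u). \tag{2.3}$$

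*Moreover, for every $a\in\mathbb R^d$,*

$$\mathbb E\|u\|^2=d,\qquad \mathbb E\|u\|^6=d(d+2)(d+4),\qquad \mathbb E\big[\langle a,u\rangle^2\|u\|^2\big]=(d+2)\|a\|^2. \tag{2.4}$$

*Proof.* The Gaussian density satisfies $\nabla\varphi(u)=-u\varphi(u)$, so (2.3) is integration by parts. For a homogeneous polynomial $p$ of degree $k$, apply the $j$-th coordinate of (2.3) to $h=u_jp$ and sum over $j$. This gives $\mathbb E[\|u\|^2p]=\mathbb E[d\,p+\langle u,\nabla p\rangle]=(d+k)\,\mathbb Ep$. Now take $p=1$, $\|u\|^2$, $\|u\|^4$ and $\langle a,u\rangle^2$. ∎

### 2.2.2 Bounds on the mean and the second moment

**Lemma 2.** *Under Assumption 1, let $g=g_i(x,u)$ and $V=2(d+2)\sigma^2+\frac12\mu^2L^2(d+4)^3$. For all $x,y\in\mathbb R^d$,*

$$\mathbb E\langle g,x-y\rangle\ge\Delta(x)-\Delta(y)+\frac\alpha2\|x-y\|^2, \tag{2.5}$$

$$\mathbb E\|g\|^2\le4(d+2)L\,\Delta(x)+V. \tag{2.6}$$

*Proof.* Averaging over $i$ and using (2.3) gives $\mathbb Eg=\mathbb E\nabla f(x+\mu u)$. Apply (1.3) to the points $x+\mu u$ and $y+\mu u$, and take the expectation. This is (2.5).

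For (2.6), put $a=\nabla f(x)$ and evaluate $f_\mu$ at the gradient step $x-a/L$. By (1.2),

$$f_\mu^*\le\mathbb Ef\Big(x-\frac aL+\mu u\Big)\le f(x)-\frac{\|a\|^2}{2L}+\frac{L\mu^2d}2 .$$

Since $f(x)\le f_\mu(x)$, we obtain

$$\|\nabla f(x)\|^2\le2L\,\Delta(x)+\mu^2L^2d. \tag{2.7}$$

By (1.2) again, the difference quotient in (2.1) is within $\frac12\mu L\|u\|^2$ of $\langle\nabla f_i(x),u\rangle$. Hence

$$\begin{aligned}
\mathbb E\|g\|^2&\le\mathbb E\Big[2\langle\nabla f_i(x),u\rangle^2\|u\|^2+\tfrac12\mu^2L^2\|u\|^6\Big]\\
&\overset{(2.4),(1.4)}{\le}2(d+2)\big(\sigma^2+\|\nabla f(x)\|^2\big)+\tfrac12\mu^2L^2d(d+2)(d+4)\\
&\overset{(2.7)}{\le}4(d+2)L\,\Delta(x)+2(d+2)\sigma^2+\tfrac12\mu^2L^2d(d+2)(d+8).
\end{aligned}$$

Finally, $d(d+2)(d+8)\le(d+4)^3$. ∎

## 2.3 Convergence for strongly convex functions with bounded variance

**Theorem 3.** *Let Assumption 1 hold, and let $\mu>0$ and $c\ge16(d+2)\kappa$. Run `ZO_SGD` with $\eta_t=\frac2{\alpha(t+c)}$. For $T\ge1$, put $N=T+2c-1$ and $\bar x_T=\frac2{TN}\sum_{t=1}^T(t+c-1)x_t$. Then*

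$$\mathbb Ef_\mu(\bar x_T)-f_\mu^*\le\frac{4\mu^2L^2(d+4)^3}{3\alpha N}+\frac{16(d+2)\sigma^2}{3\alpha N}+\frac{2\alpha c(c-1)}{3TN}\,\mathbb E\|x_1-x_\mu^*\|^2. \tag{2.8}$$

*Proof.* Fix $y\in\mathbb R^d$ and let $r_t=\mathbb E\|x_t-y\|^2$. Expand the square $\|x_{t+1}-y\|^2$ and apply Lemma 2 conditionally on $x_t$. Since $4(d+2)L\eta_t\le\frac12$, we get

$$r_{t+1}+\tfrac32\eta_t\,\mathbb E\Delta(x_t)\le(1-\alpha\eta_t)r_t+2\eta_t\Delta(y)+\eta_t^2V .$$

By induction, all these expectations are finite.

Let $w_t=t+c-1$, so that $1-\alpha\eta_t=w_{t-1}/w_{t+1}$ and $w_t\eta_t\le2/\alpha$. Multiplying by $w_t/\eta_t=\frac\alpha2w_tw_{t+1}$ gives

$$w_t\Big(\tfrac32\,\mathbb E\Delta(x_t)-2\Delta(y)\Big)\le\frac\alpha2\big(w_{t-1}w_tr_t-w_tw_{t+1}r_{t+1}\big)+\frac{2V}\alpha .$$

Sum over $t=1,\dots,T$, drop the term in $r_{T+1}$, and divide by $\frac32\sum_tw_t=\frac34TN$. Since $\Delta$ is convex,

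$$\mathbb E\Delta(\bar x_T)\le\frac43\Delta(y)+\frac{8V}{3\alpha N}+\frac{2\alpha c(c-1)}{3TN}\,\mathbb E\|x_1-y\|^2. \tag{2.9}$$

The choice $y=x_\mu^*$ gives (2.8). ∎

**Remark 4.** *(The theorem of the thesis)* The thesis takes $c=32(d+4)\kappa$ and $\mu\le(Ld^{1.5})^{-1}$. Its right-hand side is $R_T(x^*)$, where

$$R_T(z)=\frac{6\mu^2L^2(d+4)^3}{\alpha N}+\frac{4(2d+9)\sigma^2}{\alpha N}+\frac{\alpha c(c-1)}{TN}\,\mathbb E\|x_1-z\|^2. \tag{2.10}$$

Its left-hand side is printed as $\mathbb Ef_\mu(\bar x_T)-f^*$. With $f^*=\min f$, that inequality is false. Indeed, for $n=1$ and $f(x)=\frac L2\|x\|^2$ we have $f_\mu=f+L\mu^2d/2$. The left-hand side is then at least $L\mu^2d/2$ for every $T$, while $R_T(x^*)\to0$.

The proof in the thesis optimises $f_\mu$, and its last inequality, numbered (2.33) there, has $f_\mu^*$ on the left. The intended statement is therefore

$$\mathbb Ef_\mu(\bar x_T)-f_\mu^*\le R_T(x_\mu^*).$$

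Theorem 3 implies this term by term, with no restriction on $\mu$. Appendix A shows that $R_T(x^*)$ is also a valid bound.

**Remark 5.** *(Asymptotic rate)* With the parameters of the thesis, $\mu^2L^2(d+4)^3\le125$. The bound (2.8) becomes

$$\mathcal O\Big(\frac{1+d\sigma^2}{\alpha T}+\frac{\alpha d^2\kappa^2}{T^2}\,\mathbb E\|x_1-x_\mu^*\|^2\Big).$$

## 2.4 Discussion

The table shows what each argument needs. The middle column is the route through Nesterov and Spokoiny (2017) and Stich (2019) described in Section 2.1.

| Step | Thesis | Shortest earlier route | This proof |
|---|---|---|---|
| Second moment | Imported bound in terms of the gradients of the smoothed components | The same imported bound | Taylor's inequality for $f_i$ |
| Sampling noise | Variance bound for the smoothed components | The same | Assumption 1 as given |
| Absorbing the gradient | Smoothness of the smoothed components and co-coercivity (its Lemmas 13 and 14, and Remark 15) | Smoothness of $f_\mu$ and a gradient step for $f_\mu$ | Inequality (2.7) |
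| Summation | Weighted telescoping | The same | The same |

The saving lies in the first three rows. The smoothed components never appear, and neither does $\nabla f_\mu$, its Lipschitz constant or its distance from $\nabla f$. Lemma 2 is proved from the definitions and replaces both the imported bound and the steps needed to use it.

The shorter argument also avoids two gaps in the original one. The co-coercivity lemma of the thesis needs convex components, which its theorem does not assume. In addition, a factor of two is lost in the noise terms between its inequalities (2.28) and (2.29). Theorem 3 shows that the printed constants are nevertheless valid.

## Conclusion and future work

Under Assumption 1, the $\mathcal O(d/T)$ rate of `ZO_SGD` in the smoothed objective follows from two elementary bounds on the oracle and one telescoping sum. The key step is (2.7), which compares the original gradient directly with the smoothed suboptimality. It would be interesting to see whether this inequality also shortens the analysis of variance-reduced zeroth-order methods.

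# Appendix A. The bound in terms of the minimiser of $f$

This appendix is not used in the proof of Theorem 3. It covers the reading of the thesis in which $x^*$ and $f^*$ refer to the original objective.

**Corollary 6.** *In the setting of Theorem 3, let $c=32(d+4)\kappa$ and let $R_T$ be given by (2.10). Then*

$$\mathbb Ef_\mu(\bar x_T)-f_\mu^*\le R_T(x^*), \tag{A.1}$$

$$\mathbb Ef(\bar x_T)-f^*\le\mathbb Ef_\mu(\bar x_T)-f^*\le R_T(x^*)+\frac{L\mu^2d}2. \tag{A.2}$$

*Proof.* Put $\delta=L\mu^2d/2$. By (1.2) we have $f_\mu\le f+\delta$, and so

$$f^*\le f(x_\mu^*)\le f_\mu^*\le f_\mu(x^*)\le f^*+\delta. \tag{A.3}$$

Thus $\Delta(x^*)\le\delta$, and strong convexity of $f$ gives $\|x_\mu^*-x^*\|^2\le2\delta/\alpha$.

Let $\theta=T/N\in(0,1)$ and $y=(1-\theta)x^*+\theta x_\mu^*$. Convexity of $\Delta$ and the inequality $\|p+q\|^2\le\frac32\|p\|^2+3\|q\|^2$ give

$$\Delta(y)\le(1-\theta)\delta\le\frac{2c\delta}N,\qquad\|x_1-y\|^2\le\frac32\|x_1-x^*\|^2+\frac{6\theta^2\delta}\alpha .$$

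Insert these in (2.9). As $N\ge2c$, the terms containing $\delta$ add up to at most

$$\frac{8c\delta}{3N}+\frac{4c(c-1)\theta\delta}{N^2}\le\frac{14c\delta}{3N}.$$

Since $16d\le(d+4)^2$, we have $c\delta=16d(d+4)\mu^2L^2/\alpha\le\mu^2L^2(d+4)^3/\alpha$.

The total coefficient of $\mu^2L^2(d+4)^3/(\alpha N)$ is therefore at most $\frac43+\frac{14}3=6$. The coefficient of $\sigma^2/(\alpha N)$ is $\frac{16}3(d+2)\le4(2d+9)$, and the initial-distance term equals the one in $R_T(x^*)$. This proves (A.1). Inequality (A.2) follows from $f\le f_\mu$ and (A.3). ∎

The quadratic in Remark 4 shows that the term $L\mu^2d/2$ in the last inequality of (A.2) cannot be replaced by a smaller constant.

## Bibliography

Ahmad Ajalloeian. *Stochastic Zeroth-Order Optimisation Algorithms with Variance Reduction*. Master's thesis, EPFL, 2019.

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

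Krishnakumar Balasubramanian and Saeed Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 22:35–76, 2022.

Albert S. Berahas, Liyuan Cao, Krzysztof Choromanski, and Katya Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 22:507–560, 2022.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4):2341–2368, 2013.

Benjamin Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM J. Optim.*, 29(2):1350–1365, 2019.

Killian Guillaume and Julien Chhor. Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408, 2026.

Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

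Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17(2):527–566, 2017.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9(6):1135–1151, 1981.

Sebastian U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

Haishan Ye. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2606.20446, 2026.
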